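\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}

\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Trd}{Trd}

\title{On subcubic bilinear algorithms for multiplication\\ in central simple algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that over any field, multiplication in any central simple algebra of degree $n$ (dimension $n^2$), and in particular in any central division algebra, has bilinear complexity $O(n^{2.626})$. The standard general bound is $O(n^3)$. More precisely, the complexity lies between $n^{\omega}$ and $q^{\theta}n^{\omega+o(1)}$. Here $\omega$ is the exponent of matrix multiplication, $q$ is the largest prime power dividing the index of the algebra, and $\theta\geq 0$ is a constant with $\omega+\theta<2.626$. The complexity is $n^{\omega+o(1)}$ when $q=n^{o(1)}$, for crossed products of $p$-groups with $p$ fixed, and for tensor products of cyclic algebras. Whether this holds for all central simple algebras remains open. The problem is suggested by [1], which determines the complexity of non-split algebras of degree $2$ in characteristic other than $2$.
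\end{abstract}

\begin{definition}
	Let $\varphi\colon U\times V\to W$ be a bilinear map of finite-dimensional spaces over a field $F$. A \emph{bilinear algorithm} of length $\rho$ for $\varphi$ is an identity
	\begin{equation}
		\varphi(u,v)=\sum_{i=1}^{\rho} f_i(u)g_i(v)z_i,\qquad f_i\in U^{*},\ g_i\in V^{*},\ z_i\in W.
	\end{equation}
	The least possible $\rho$ is the \emph{rank}, or \emph{bilinear complexity}, $R(\varphi)=R_F(\varphi)$. We call $\varphi$ a \emph{restriction} of $\psi$ if $\varphi(u,v)=\gamma(\psi(\alpha u,\beta v))$ for some linear maps $\alpha,\beta,\gamma$. In this case $R(\varphi)\leq R(\psi)$.
\end{definition}

Linear operations are thus free throughout the paper. The rank of an algebra $A$ is the rank of its multiplication. The direct product of $r$ copies of $A$ is denoted by $A^{\oplus r}$, so $R(A^{\oplus r})$ is the cost of $r$ independent products in $A$. We write $\mm{a,b,c}$ for the multiplication of $a\times b$ by $b\times c$ matrices over $F$, and $\mm{a,b,c}_B$ when the entries belong to an algebra $B$. An algorithm of length $\rho$ for $\mm{a,b,c}$ makes $\mm{a,b,c}_B$ a restriction of $B^{\oplus\rho}$.

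\begin{definition}
	The exponents $\omega$, $\omega_2$ and $\theta$ of the field $F$ are defined by
	\begin{equation}
		R(\mm{m,m,m})=m^{\omega+o(1)},\qquad R(\mm{m,m^2,m})=m^{\omega_2+o(1)},\qquad \theta=1+\frac{\omega_2}{2}-\omega.
	\end{equation}
\end{definition}

Cutting matrices into blocks gives $2\omega\leq 2+\omega_2$ and $\omega_2\leq\omega+1$. Since $\omega\geq 2$, it follows that $0\leq\theta\leq 1/2$. Over every field $\omega<2.372$ and $\omega_2<3.252$ [3, 4], so
\begin{equation}
\label{eq:numbers}
	\omega+\theta<2.626,\qquad \omega+\theta/2<2.499.
\end{equation}
The recent preprints [5, 6] give new bounds for square and rectangular exponents in characteristic $0$. They can be substituted into our results, but we do not use them.

\begin{definition}
	An associative $F$-algebra $A$ is \emph{central simple of degree} $n$ if $A\otimes_F\bar F\cong\bar F^{n\times n}$, where $\bar F$ is an algebraic closure of $F$. Such an algebra is isomorphic to $D^{s\times s}$ for a central division algebra $D$, and the degree of $D$ is the \emph{index} $\ind A$. The algebra is \emph{split} if $\ind A=1$. It is a \emph{crossed product} of a group $G$ if it contains a Galois field extension of $F$ of degree $n$ with group $G$, and it is \emph{cyclic} if $G$ can be chosen cyclic.
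\end{definition}

We write $A_L=A\otimes_F L$. Besides the Skolem--Noether theorem we need the following standard facts [7].
\begin{enumerate}
\item[(F1)] A central division algebra of degree $d$ contains a separable field extension of $F$ of degree $d$. It is also a tensor product of central division algebras whose degrees are powers of distinct primes.
\item[(F2)] If $L\subset A$ is a subfield of degree $d$ over $F$, then $A_L\cong B^{d\times d}$, where $B$ is the centralizer of $L$ in $A$.
\item[(F3)] For any finite extension $L/F$, the number $\ind A$ divides $[L:F]\ind A_L$.
\end{enumerate}

All central simple algebras over a finite field are split, and for split algebras our upper bounds are standard. From now on $F$ is infinite. If $L/F$ is separable of degree $d$, interpolation gives $R_F(L)\leq 2d-1$. Hence for every $L$-bilinear map $\psi$
\begin{equation}
\label{eq:descent}
	R_F(\psi)\leq(2d-1)R_L(\psi).
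\end{equation}

Extension of scalars does not increase the rank and does not change $\omega$, and $R(\mm{n,n,n})\geq n^{\omega}$ [2, Chapter 15]. So every central simple algebra of degree $n$ satisfies
\begin{equation}
\label{eq:lower}
	R(A)\geq n^{\omega}.
\end{equation}
A non-split algebra can be harder than the split one. Lysikov [1] showed that in characteristic other than $2$ quaternion division algebras have rank exactly $8$, while $R(F^{2\times 2})=7$. In degree $2$, therefore, nothing is left of Strassen's saving over $n^3$. We ask how much of fast matrix multiplication is left for division algebras of large degree.

Cyclic algebras are quotients of skew polynomial rings, and for them the exponent $\omega$ follows from the evaluation and interpolation method of Caruso and Le Borgne [8]. This covers algebras over number fields. In general, however, a division algebra $D$ need not even be a crossed product [9], and it has no blocks on which to recurse. As far as we know, the best bound available for all $D$ of degree $n$ was $O(n^3)$. To obtain it, view $D$ as a right vector space over a separable subfield $L$ of degree $n$. A product in $D$ becomes a product of a matrix and a vector over $L$, so $R(D)\leq(2n-1)n^2$. Running a fast algorithm in $D_L\cong L^{n\times n}$ costs $n^{1+\omega+o(1)}$, which is no better.

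We will show that a product in $D$ is determined by a single block, of size about $\sqrt n\times\sqrt n$, of the corresponding matrix over $L$. The next two lemmas give a more general statement, which can be iterated. Recovering a product from its action on a subspace appears in [8] for skew polynomials of small degree. Packing several products into one product over an extension field is also a known device; see [10].

In both lemmas $A$ is a central simple $F$-algebra, $L=F(\xi)$ is a separable field extension of degree $d$, and we are given an identification $A_L=B^{d\times d}$ with $B$ an $L$-algebra.

\begin{lemma}
\label{lem:block}
	Let $h,m$ be positive integers with $hm^2\leq d$. Put $k=\lceil d/m\rceil$ and $V_h=\bigoplus_{j=0}^{h-1}A\otimes\xi^j\subset A_L$. There are matrices $P\in B^{k\times d}$ and $Q\in B^{d\times k}$ such that the $F$-linear map
	\begin{equation}
	\label{eq:block}
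		V_h\to B^{k\times k},\qquad z\mapsto PzQ
	\end{equation}
	is injective.
\end{lemma}

\begin{proof}
The expression $PzQ$ is $F$-trilinear. So the minors of order $\dim_F V_h$ of the map \eqref{eq:block} are polynomials over $F$ in the $F$-coordinates of $P$ and $Q$. Since $F$ is infinite, it suffices to show that one of these polynomials is nonzero. For this it suffices to find a suitable pair $(P,Q)$ after applying $\otimes_F\bar F$ to all the spaces involved.

Let $\sigma$ run over the $d$ embeddings of $L$ into $\bar F$ over $F$. Put $\bar A=A\otimes_F\bar F$ and $B_\sigma=B\otimes_{L,\sigma}\bar F$. Separability gives
\begin{equation}
	B\otimes_F\bar F=\prod_\sigma B_\sigma,\qquad A_L\otimes_F\bar F=\prod_\sigma\bar A.
\end{equation}
After the extension of scalars, a pair $(P,Q)$ is therefore a family of $d$ pairs $(P_\sigma,Q_\sigma)$ of matrices over the algebras $B_\sigma$, and these pairs can be chosen independently. An element of $V_h\otimes_F\bar F$ is a polynomial $z(t)\in\bar A[t]$ of degree less than $h$, and its component at $\sigma$ is $z(\sigma\xi)$. The identification $A_L=B^{d\times d}$ induces isomorphisms $\iota_\sigma\colon\bar A\to B_\sigma^{d\times d}$, and \eqref{eq:block} becomes
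\begin{equation}
\label{eq:extended}
	z(t)\mapsto\bigl(P_\sigma\,\iota_\sigma(z(\sigma\xi))\,Q_\sigma\bigr)_\sigma.
\end{equation}

The $B_\sigma$ are full matrix algebras of the same size over $\bar F$. Identify them with one algebra $\bar B$ and fix an isomorphism $\iota\colon\bar A\to\bar B^{d\times d}$. By the Skolem--Noether theorem there are invertible $G_\sigma\in\bar B^{d\times d}$ with $\iota_\sigma(a)=G_\sigma\iota(a)G_\sigma^{-1}$ for all $a\in\bar A$.

Partition $\{1,\dots,d\}$ into sets $I_1,\dots,I_m$ of size at most $k$. Let $S_a$ be the $k\times d$ matrix of zeros and ones which selects the coordinates in $I_a$, padded with zero rows. Since $hm^2\leq d$, we can assign $h$ embeddings to each pair $(a,b)\in\{1,\dots,m\}^2$ without using any embedding twice. For $\sigma$ assigned to $(a,b)$ set
\begin{equation}
	P_\sigma=S_aG_\sigma^{-1},\qquad Q_\sigma=G_\sigma S_b^{\mathsf T},
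\end{equation}
and for unused $\sigma$ take zero matrices. If $\sigma$ is assigned to $(a,b)$, the component of \eqref{eq:extended} at $\sigma$ is the block $I_a\times I_b$ of $\iota(z(\sigma\xi))$.

Suppose that $z(t)$ lies in the kernel of \eqref{eq:extended}. Then each block of $\iota(z(t))$ is a polynomial of degree less than $h$ which vanishes at $h$ distinct points $\sigma\xi$. Hence $z(t)=0$.
\end{proof}

\begin{lemma}
\label{lem:restriction}
	Let $r,m$ be positive integers with $(2r-1)m^2\leq d$, and let $k=\lceil d/m\rceil$. Then the multiplication in $A^{\oplus r}$ is a restriction, over $F$, of $\mm{k,d,k}_B$.
\end{lemma}

\begin{proof}
Take $P$ and $Q$ from Lemma~\ref{lem:block} with $h=2r-1$, and fix distinct $t_1,\dots,t_r\in F$. Given $x_1,\dots,x_r$ and $y_1,\dots,y_r$ in $A$, let $x(t),y(t)\in A[t]$ be the polynomials of degree less than $r$ with $x(t_i)=x_i$ and $y(t_i)=y_i$. Their product $z(t)$ has degree less than $h$, so $z(\xi)\in V_h$. We have
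\begin{equation}
	\bigl(Px(\xi)\bigr)\cdot\bigl(y(\xi)Q\bigr)=Pz(\xi)Q.
\end{equation}
The factors on the left are a $k\times d$ and a $d\times k$ matrix over $B$. They depend $F$-linearly on $(x_i)$ and on $(y_i)$ respectively. A linear left inverse of \eqref{eq:block} recovers $z(\xi)$ from the right side. As $1,\xi,\dots,\xi^{h-1}$ are linearly independent over $F$, the coefficients of $z(t)$ are $F$-linear functions of $z(\xi)$. So are the required products $x_iy_i=z(t_i)$.
\end{proof}

In what follows $\eps>0$ is arbitrary. The constants implied by $O(\cdot)$ depend only on $F$ and $\eps$. They come from algorithms for matrix multiplication over $F$, so the same constants serve for all extension fields of $F$.

\begin{theorem}
\label{thm:main}
	Let $A$ be a central simple algebra of degree $n$ and index $d$. Put $s=n/d$ and $k=\lceil d/\lfloor\sqrt d\rfloor\rceil$. Then
	\begin{equation}
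		R(A)\leq(2d-1)\,R(\mm{ks,n,ks})=O(d^{\theta}n^{\omega+\eps}).
	\end{equation}
	In particular, $R(A)=O(n^{2.626})$.
\end{theorem}

\begin{proof}
By (F1) and (F2), $A$ is split by a separable extension $L$ of degree $d$. So $A_L\cong B^{d\times d}$ with $B=L^{s\times s}$, and $\mm{k,d,k}_B=\mm{ks,n,ks}_L$. Lemma~\ref{lem:restriction} with $r=1$ and $m=\lfloor\sqrt d\rfloor$, together with \eqref{eq:descent}, gives the inequality. Since $m^2\leq d\leq 4m^2$ and $k\leq 4m$, its right side is at most
\begin{equation}
	2d\,R(\mm{4s,4s,4s})\,R(\mm{m,m^2,m})=O(s^{\omega+\eps}d^{1+\omega_2/2+\eps})=O(d^{\theta}n^{\omega+\eps}).
\end{equation}
The last assertion follows from $d\leq n$ and \eqref{eq:numbers}.
\end{proof}

\begin{corollary*}
	Let $A$ be a semisimple algebra over an infinite field $F$, and suppose that the centres of its simple factors are separable over $F$, as is always the case in characteristic $0$. Then $R(A)=O((\dim A)^{1.313})$.
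\end{corollary*}

\begin{proof}
A simple factor of degree $n$ over its centre $Z$ has dimension $[Z:F]n^2$. By Theorem~\ref{thm:main} over $Z$ and \eqref{eq:descent}, its rank is $O([Z:F]n^{2.626})$. Add these bounds.
\end{proof}

We turn to algebras for which the exponent in \eqref{eq:lower} is attained. The first case is that of tensor products of cyclic algebras. Here we combine the splitting by norms used in [8] with the homotopy technique that Bostan, Chowdhury, van der Hoeven and Schost [11] developed for commutative algebras.

\begin{lemma}
\label{lem:cyclic}
	Let $A=C_1\otimes\dots\otimes C_s$ have degree $n$, where each $C_i$ is cyclic or split. Then $R(A)\leq(2s+1)R(\mm{n,n,n})$.
\end{lemma}

\begin{proof}
A cyclic algebra $C$ of degree $e$ has the form $\bigoplus_{j=0}^{e-1}Ky^j$, where $ya=\sigma(a)y$ for $a\in K$, the automorphism $\sigma$ generates the Galois group of $K/F$, and $y^e=b\in F^{\times}$. The algebra with $b=1$ is split [7]. Let $C(t)$ be the $F[t]$-algebra in which the last relation is replaced by $y^e=1+t(b-1)$. For a split factor put $C(t)=C\otimes_F F[t]$.

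Let $\Lambda=F[t]/(t^{s+1})$. For $a\in K$ and $j\geq 1$, the norm of $1+at^j\in K\otimes_F\Lambda$ is congruent to $1+\Tr_{K/F}(a)t^j$ modulo $t^{j+1}$. The trace is surjective, so by correcting one coefficient at a time we find a unit $u\in K\otimes_F\Lambda$ with norm $1+t(b-1)$. Then $(u^{-1}y)^e=1$. Hence the reduction of $C(t)$ modulo $t^{s+1}$ is isomorphic to $\Lambda^{e\times e}$.

The tensor product $A(t)$ of the $C_i(t)$ over $F[t]$ has underlying module $A\otimes_F F[t]$. The product in $A(t)$ of two elements of $A$ is a polynomial in $t$ of degree at most $s$, and its value at $t=1$ is their product in $A$. This polynomial is determined by its residue modulo $t^{s+1}$, and the residue is a product in an algebra isomorphic to $\Lambda^{n\times n}$. So the multiplication in $A$ is a restriction of $\mm{n,n,n}_\Lambda$. Finally, $R(\Lambda)\leq 2s+1$ by interpolation.
\end{proof}

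The second case does not need such a presentation of the algebra. The loss $d^{\theta}$ in Theorem~\ref{thm:main} disappears when about $d$ products are computed together. Moreover, each application of Lemma~\ref{lem:restriction} produces many independent products in a smaller algebra. We will use these products to pay for the next field extension.

\begin{lemma}
\label{lem:step}
	Let $\tau=\omega+\eps$. There is a constant $c\geq 1$, depending only on $F$ and $\eps$, with the following property. Let $A$ be a central simple algebra over a field $E\supset F$, let $L/E$ be separable of degree $d$, and let $A_L\cong B^{d\times d}$. Then for every integer $r\geq 1$
	\begin{equation}
		R_E(A^{\oplus r})\leq c\,d^{\tau-1}\max(1,d/r)^{\theta}\,R_L(B^{\oplus rd}).
	\end{equation}
\end{lemma}

\begin{proof}
We first show that $A^{\oplus r}$ is a restriction, over $E$, of $B^{\oplus\rho}$ for some
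\begin{equation}
\label{eq:rho}
	\rho\leq\rho_0:=c_0\,r\,d^{\tau-1}\max(1,d/r)^{\theta},
\end{equation}
where $c_0\geq 1$ is a constant.

Case 1. $2r-1\leq d$. Apply Lemma~\ref{lem:restriction} over $E$ with $m=\lfloor\sqrt{d/(2r-1)}\rfloor$. We have $d/(8r)\leq m^2\leq d/r$, so $d\leq 8rm^2$ and $k\leq 8rm$. Since $\omega_2/2+\eps=\tau+\theta-1$, we can take
\begin{equation}
	\rho=R(\mm{8r,8r,8r})\,R(\mm{m,m^2,m})=O\bigl(r^{\tau}(d/r)^{\tau+\theta-1}\bigr)=O\bigl(r\,d^{\tau-1}(d/r)^{\theta}\bigr).
\end{equation}

Case 2. $2r-1>d$. Divide the $r$ products into at most $2r/d+1\leq 4r/d$ groups of size at most $\lceil d/2\rceil$. Apply Lemma~\ref{lem:restriction} with $m=1$ to each group. This gives $\rho\leq(4r/d)R(\mm{d,d,d})=O(r\,d^{\tau-1})$.

This proves \eqref{eq:rho}. As $\tau\geq 2$, we have $\rho_0\geq rd$. So $\rho$ products in $B$ can be divided into at most $2\rho_0/(rd)$ groups of size at most $rd$. By \eqref{eq:descent},
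\begin{equation}
	R_E(A^{\oplus r})\leq 2d\,R_L(B^{\oplus\rho})\leq\frac{4\rho_0}{r}\,R_L(B^{\oplus rd}),
\end{equation}
and we take $c=4c_0$.
\end{proof}

\begin{definition}
	Let $\ell\geq 1$. An $\ell$-\emph{tower} for a central simple $F$-algebra $A$ is a chain of separable field extensions $F=L_0\subset L_1\subset\dots\subset L_s$ with the following two properties. Every step has degree $[L_{i+1}:L_i]\leq\ell$. For $N=[L_s:F]$ we have $A_{L_s}\cong C^{N\times N}$, where $C$ is a split or cyclic $L_s$-algebra.
\end{definition}

\begin{theorem}
\label{thm:tower}
	Let $A$ be a central simple algebra of degree $n$ which has an $\ell$-tower. Then for every integer $r\geq 1$
	\begin{equation}
		R(A^{\oplus r})=O\bigl(r\max(1,\ell/r)^{\theta}\,n^{\omega+\eps}\bigr).
	\end{equation}
	In particular, $R(A)=O(\ell^{\theta}n^{\omega+\eps})$.
\end{theorem}

\begin{proof}
Each use of Lemma~\ref{lem:step} loses a constant factor, so we first merge the steps of the tower into a few long ones. A regrouping of this kind is used for commutative towers in [12].

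We may assume that $n\geq 2$ and that no step is trivial. Choose fields $F=E_0\subset E_1\subset\dots\subset E_u=L_s$ among the $L_i$ as follows. Given $E_j\neq L_s$, put $N_j=[E_j:F]$. Let $E_{j+1}$ be the largest field of the tower above $E_j$ with $1<[E_{j+1}:E_j]\leq N_j$. If there is no such field, let $E_{j+1}$ be the immediate successor of $E_j$. Put $d_j=[E_{j+1}:E_j]$ and $N_u=N$. By construction,
\begin{equation}
\label{eq:merge}
	d_j\leq\max(N_j,\ell)\quad(j<u),\qquad N_{j+2}>N_j^2\quad(j<u-1).
\end{equation}
If $u\geq 1$, then $N_1\geq 2$. Since $N\leq n$, it follows that $u\leq 2\log_2\log_2 n+2$.

The algebra $C$ has degree $n/N$. By (F3), the index of $A_{E_j}$ divides $[L_s:E_j]\cdot n/N=n/N_j$. Hence $A_{E_j}\cong B_j^{N_j\times N_j}$ for a central simple $E_j$-algebra $B_j$ of degree $n/N_j$, with $B_0=A$ and $B_u=C$. The algebras $B_j\otimes_{E_j}E_{j+1}$ and $B_{j+1}^{d_j\times d_j}$ have the same degree and the same underlying division algebra, so they are isomorphic. Put $\tau=\omega+\eps$ and
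\begin{equation}
	T_j=R_{E_j}(B_j^{\oplus rN_j}),\qquad \lambda_j=\max\Bigl(1,\frac{d_j}{rN_j}\Bigr).
\end{equation}
Lemma~\ref{lem:step} gives $T_j\leq c\,d_j^{\tau-1}\lambda_j^{\theta}\,T_{j+1}$. Lemma~\ref{lem:cyclic}, applied to the single factor $C$, gives $T_u=O(rN(n/N)^{\tau})$. The product of the $d_j$ is $N$, so
\begin{equation}
\label{eq:product}
	R(A^{\oplus r})=T_0=O\bigl(c^u(\lambda_0\cdots\lambda_{u-1})^{\theta}\,r\,n^{\tau}\bigr).
\end{equation}

Let $j_1<\dots<j_v$ be the indices with $\lambda_j>1$, and suppose that $v\geq 1$. For these indices $d_j>N_j$, and so $d_j\leq\ell$ by \eqref{eq:merge}. Also $N_{j_{a+1}}\geq d_{j_a}$. The product therefore telescopes:
\begin{equation}
	\lambda_0\cdots\lambda_{u-1}=\prod_{a=1}^{v}\frac{d_{j_a}}{rN_{j_a}}\leq\frac{d_{j_v}}{r}\leq\frac{\ell}{r}.
\end{equation}
If $v=0$, the product equals $1$. Finally, $c^u$ is bounded by a polynomial in $\log n$, so $c^u=O(n^{\eps})$. Substituting into \eqref{eq:product} gives the claim with $2\eps$ in place of $\eps$, and $\eps$ is arbitrary.
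\end{proof}

\begin{theorem}
\label{thm:classes}
	Let $A$ be a central simple algebra of degree $n\geq 2$, and let $q$ be the largest prime power dividing $\ind A$, with $q=1$ if $A$ is split. Then
	\begin{equation}
	\label{eq:q}
		n^{\omega}\leq R(A)=O(q^{\theta}n^{\omega+\eps}).
	\end{equation}
	Moreover, the following bounds hold.
	\begin{enumerate}
	\item[(a)] If $A$ is a crossed product of a solvable group and $p$ is the largest prime divisor of $n$, then $R(A)=O(p^{\theta}n^{\omega+\eps})$.
	\item[(b)] If $A$ is a crossed product of any group, then $R(A)=O(n^{\omega+\theta/2+\eps})$, and in particular $R(A)=O(n^{2.499})$.
	\item[(c)] If $A$ is a tensor product of cyclic and split algebras, then $R(A)=O(n^{\omega+\eps})$.
	\item[(d)] If $A=D^{s\times s}$, where $D$ is a division algebra and $s^{\omega}\geq q$, then $R(A)=O(n^{\omega+\eps})$.
	\end{enumerate}
\end{theorem}

\begin{proof}
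By (F1), the division algebra underlying $A$ is a product $D_1\otimes\dots\otimes D_e$ of division algebras whose degrees are powers of distinct primes. Choose a separable subfield $K_i\subset D_i$ whose degree is the degree of $D_i$. These degrees are coprime, so the algebras $L_i=K_1\otimes\dots\otimes K_i$ are fields. The last of them has degree $\ind A$ and splits $A$. Thus every central simple algebra has a $q$-tower, and \eqref{eq:q} follows from Theorem~\ref{thm:tower} and \eqref{eq:lower}.

(a) Let $K\subset A$ be Galois of degree $n$ with solvable group $G$. The fixed fields of the terms of a composition series of $G$ form a $p$-tower, since $A_K\cong K^{n\times n}$.

(b) By a theorem of Lev [13], which relies on the classification of finite simple groups, every finite group $H$ of composite order has a proper subgroup of index at most $\sqrt{|H|}$. So the Galois group of $K\subset A$ has a descending chain of subgroups, with successive indices at most $\sqrt n$, which ends in a subgroup $H$ of prime order. By (F2), $A$ becomes $C^{N\times N}$ over the fixed field $K^H$, where $N=n/|H|$ and $C$ is the centralizer of $K^H$. The algebra $C$ has degree $|H|$ over $K^H$ and contains $K$, so it is cyclic. The fixed fields of the chain therefore form a $\sqrt n$-tower. The numerical bound follows from \eqref{eq:numbers}.

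(c) At most $\log_2 n$ factors have degree greater than $1$. Apply Lemma~\ref{lem:cyclic}.

(d) The multiplication in $A$ is a restriction of $D^{\oplus r}$ with $r=R(\mm{s,s,s})\geq s^{\omega}\geq q$. Since $D$ has a $q$-tower, Theorem~\ref{thm:tower} gives $R(A)=O(r(n/s)^{\omega+\eps})=O(n^{\omega+\eps})$.
\end{proof}

Thus $R(A)=n^{\omega+o(1)}$ for every family of algebras with $q=n^{o(1)}$. For example, this holds for all central simple algebras of the degrees $n=\mathrm{lcm}(1,\dots,j)$, among which there are division algebras that are not crossed products [9]. By (a), it holds for crossed products of $p$-groups with $p$ fixed, where $q$ can be as large as $n$. By (c), it holds for Clifford algebras of nondegenerate quadratic forms of even dimension, which are tensor products of quaternion algebras.

The bound for many simultaneous products also makes inversion subcubic. We combine it with the baby-step giant-step methods of [14, 15]. The model here is a straight-line program over $F$ in which linear operations are free. Its input is the generic element $x$ of $A$, whose coordinates are indeterminates.

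\begin{theorem}
	Let $A$ be a central simple algebra of degree $n$. The reduced characteristic polynomial and the inverse of the generic element of $A$ can be computed with $O(n^{\omega+(1+\theta)/2+\eps})$ nonscalar multiplications and divisions. In particular, $O(n^{2.999})$ such operations suffice.
\end{theorem}

\begin{proof}
Let $m=\lceil\sqrt{2n}\rceil$. Since $A$ has an $n$-tower, Theorem~\ref{thm:tower} gives
\begin{equation}
\label{eq:batch}
	R(A^{\oplus m})=O(n^{\omega+(1+\theta)/2+\eps}).
\end{equation}
Compute $x^i$ and $x^{mj}$ for $0\leq i,j\leq m$ by repeated doubling of the range of exponents. This takes $O(\log n)$ rounds, each consisting of at most $m$ independent products in $A$.

Let $\Trd$ be the reduced trace. The elements $s_{i+mj}=\Trd(x^i\cdot x^{mj})$, $0\leq i,j<m$, are values of one fixed bilinear form on $A$. So all of them are obtained from one matrix product of format $\mm{m,n^2,m}$. They include $s_0,\dots,s_{2n-1}$. The coefficients of the reduced characteristic polynomial $\chi(t)=t^n+\sum_{j<n}c_jt^j$ satisfy
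\begin{equation}
	\sum_{j=0}^{n-1}c_js_{i+j}=-s_{i+n},\qquad 0\leq i<n.
\end{equation}
The determinant of this system is the discriminant of $\chi$. It is nonzero because a generic matrix has distinct eigenvalues. So the $c_j$ are found with $O(n^{\omega+\eps})$ operations [2, Chapter 16]. The pivots can be fixed in advance, since the input is the generic element.

As $\chi(x)=0$ and $c_0\neq 0$, a further $n$ divisions give scalars $\gamma_{ij}$ with
\begin{equation}
	x^{-1}=\sum_{j=0}^{m-1}x^{mj}\Bigl(\sum_{i=0}^{m-1}\gamma_{ij}x^i\Bigr).
\end{equation}
The inner sums form one matrix product of format $\mm{m,m,n^2}$. The outer sum needs $m$ independent products in $A$. Cutting into $m\times m$ blocks, we compute each of the two rectangular matrix products with $O(n^2m^{\omega-1+\eps})$ multiplications. Since $\omega\geq 2$, this is within the bound \eqref{eq:batch}. The factor $\log n$ is absorbed by changing $\eps$, and the numerical bound follows from \eqref{eq:numbers}.
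\end{proof}

We have not proved that $R(A)=n^{\omega+o(1)}$ for all central simple algebras. For an arbitrary division algebra $D$ of prime degree $n$, our bound would be $n^{5/2+o(1)}$ even if $\omega=2$. On the other hand, Lemma~\ref{lem:restriction} with $m=1$ gives $R(D^{\oplus\lceil n/2\rceil})\leq(2n-1)R(F^{n\times n})$ for every central division algebra $D$ of degree $n$. So either $R(D)\leq 4R(F^{n\times n})$, or the rank fails to be additive on copies of $D$.

\smallskip
{\bf Bibliography}

\begin{enumerate}
\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras // arXiv preprint.~--- 2012.
\item P.~B\"{u}rgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, R.~Zhou. More asymmetry yields faster matrix multiplication // Proceedings of SODA.~--- 2025.
\item F.~Le Gall, F.~Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor // Proceedings of SODA.~--- 2018.~--- pp.~1029--1046.
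\item OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent // Preprint, \texttt{github.com/openai/math}.~--- 2026.
\item P.~Uzna\'{n}ski. Rectangular matrix multiplication from polynomial products // arXiv:2610.10494.~--- 2026.
\item R.~S.~Pierce. Associative algebras.~--- Springer, 1982.~--- Chapters 12--15.
\item X.~Caruso, J.~Le Borgne. Fast multiplication for skew polynomials // Proceedings of ISSAC.~--- 2017.~--- arXiv:1702.01665.
\item S.~A.~Amitsur. On central division algebras // Israel Journal of Mathematics.~--- 1972.~--- vol.~12.~--- pp.~408--420.
\item I.~Cascudo, R.~Cramer, C.~Xing, C.~Yuan. Amortized complexity of information-theoretically secure MPC revisited // Proceedings of CRYPTO.~--- 2018.
\item A.~Bostan, M.~F.~I.~Chowdhury, J.~van der Hoeven, \'{E}.~Schost. Homotopy techniques for multiplication modulo triangular sets // Journal of Symbolic Computation.~--- 2011.~--- vol.~46, no.~12.~--- pp.~1378--1402.
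\item J.~van der Hoeven, G.~Lecerf. Accelerated tower arithmetic // Journal of Complexity.~--- 2019.~--- vol.~55.~--- article 101402.
\item A.~Lev. On large subgroups of finite groups // Journal of Algebra.~--- 1992.~--- vol.~152, no.~2.~--- pp.~434--438.
\item M.~S.~Paterson, L.~J.~Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials // SIAM Journal on Computing.~--- 1973.~--- vol.~2, no.~1.~--- pp.~60--66.
\item F.~P.~Preparata, D.~V.~Sarwate. An improved parallel processor bound in fast matrix inversion // Information Processing Letters.~--- 1978.~--- vol.~7, no.~3.~--- pp.~148--150.
\end{enumerate}
\end{document}
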